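\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf On the Best Constant in the Opposite Gaussian Product Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The opposite Gaussian product inequality says that a product of negative powers of centered Gaussian variables is negatively correlated with a single positive power. We ask how far it extends to several positive powers. Given $\beta_1,\dots,\beta_n>0$, let $K$ be the smallest constant such that
$\E[\prod_j|X_j|^{-\alpha_j}\prod_i|Y_i|^{\beta_i}]\le K\,\E[\prod_j|X_j|^{-\alpha_j}]\,\E[\prod_i|Y_i|^{\beta_i}]$
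for every nondegenerate centered Gaussian vector $(X,Y)$ and any number of exponents $\alpha_j\in(0,1)$. We prove that $K\le\lambda^{\beta_1+\dots+\beta_n}$ with an explicit constant $\lambda=1.278\ldots$. For each value of $\beta_1+\dots+\beta_n$, examples with many factors show that this bound is sharp within a factor of $3$. We also determine $\log K$, up to absolute constant factors, for every $(\beta_1,\dots,\beta_n)$. In particular, $K=1$ only when $n=1$.
\end{abstract}

\section{Introduction and main results}

For a centered Gaussian random vector $(Y_1,\dots,Y_n)$ and positive reals $\beta_1,\dots,\beta_n$, the Gaussian product inequality (GPI) is
\begin{equation}\label{gpi}
\E\left[\prod_{i=1}^n|Y_i|^{\beta_i}\right]\ge\prod_{i=1}^n\E\left[|Y_i|^{\beta_i}\right].
\end{equation}
Frenkel \cite{F08} proved it when all exponents equal $2$, and Li and Wei \cite{LW12} conjectured it in this generality. Even exponents in dimension three were treated by Lan et al. \cite{LHS20} and Herry et al. \cite{HMP24}. Ouimet and Greaves \cite{OG26} recently proved \eqref{gpi} in full. The analogue for exponents in $(-1,0)$ is due to Wei \cite{W14}.

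When exponents of both signs occur, the inequality can be reversed. Let $(X,Y)=(X_1,\dots,X_m,Y_1,\dots,Y_n)$ be a centered Gaussian random vector with invertible covariance matrix, let $\alpha_1,\dots,\alpha_m\in(0,1)$, and put $B=\beta_1+\dots+\beta_n$. Zhou et al. \cite[Theorem 1.3]{ZZHS} proved the opposite GPI
\begin{equation}\label{opp}
\E\left[\prod_{j=1}^m|X_j|^{-\alpha_j}\,|Y_1|^{\beta_1}\right]\le\E\left[\prod_{j=1}^m|X_j|^{-\alpha_j}\right]\E\left[|Y_1|^{\beta_1}\right],
\end{equation}
which Russell and Sun \cite{RS-b} had obtained for $m=1$.

For $m=1$ and $n=2$, Zhou et al. \cite[Proposition 1.6]{ZZHS} bounded the mixed moment by a multiple of the product of the three marginal moments. Lan et al. \cite{LOS25} showed that $|Y_1|^{\beta_1}$ in \eqref{opp} may be replaced by a convex function of $Y$. They deduced that, if $B\ge1$, then
\begin{equation}\label{los}
\E\left[\prod_{j=1}^m|X_j|^{-\alpha_j}\prod_{i=1}^n|Y_i|^{\beta_i}\right]\le\E\left[\prod_{j=1}^m|X_j|^{-\alpha_j}\right]\E\left[\Big(\sum_{i=1}^n\frac{\beta_i}{B}|Y_i|\Big)^{B}\right].
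\end{equation}

Neither bound has the product moment of $Y$ on its right side, and the direct extension of \eqref{opp} is false. Throughout, $Z,Z_0,Z_1,\dots$ are independent standard Gaussian variables. If $X_1=Z_2$, $Y_1=2Z_1+Z_2$ and $Y_2=2Z_1-Z_2$, then
\[
\frac{\E[|X_1|^{-\alpha}Y_1^2Y_2^2]}{\E[|X_1|^{-\alpha}]}=43+4\alpha+\alpha^2>43=\E[Y_1^2Y_2^2],
\]
and the strict inequality survives a small nondegenerate perturbation of $Y$. Russell and Sun \cite{RS-a} used this triple to disprove the block form of \eqref{gpi}.

In this paper we measure the failure. For $\beta=(\beta_1,\dots,\beta_n)\in(0,\infty)^n$, let $K(\beta)$ be the smallest constant $K$ such that
\begin{equation}\label{main}
\E\left[\prod_{j=1}^m|X_j|^{-\alpha_j}\prod_{i=1}^n|Y_i|^{\beta_i}\right]\le K\,\E\left[\prod_{j=1}^m|X_j|^{-\alpha_j}\right]\E\left[\prod_{i=1}^n|Y_i|^{\beta_i}\right]
\end{equation}
for all $m$, all $\alpha_j\in(0,1)$ and all $(X,Y)$ as above. Let $K_B$ be the supremum of $K(\beta)$ over all $n$ and all $\beta$ with sum $B$. Define
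\[
\lambda:=\exp\Big(-\min_{\sigma\ge0}\E[\log|1+\sigma Z|]\Big)=1.278\ldots.
\]
Our first theorem determines $K_B$ within a factor of $3$.

\begin{thm}\label{th-1}
(i) For any $n\ge1$ and $\beta\in(0,\infty)^n$,
\begin{equation}\label{upper}
K(\beta)\le\prod_{i=1}^n\min\{\lambda^{\beta_i},7\}\le\lambda^B.
\end{equation}
(ii) For any $B>0$, we have $\liminf_{n\to\infty}K(B/n,\dots,B/n)\ge\lambda^B/3$. Hence
\[
\tfrac13\lambda^B\le K_B\le\lambda^B.
\]
(iii) If $X$ is centered but $Y$ may have any mean, then \eqref{main} still holds with $K=\lambda^B$. In this setting, for each $B>0$, no smaller constant depending only on $B$ is valid.
\end{thm}

\begin{rem}
(i) In the centered case, $\lambda$ cannot be lowered even if an absolute constant is allowed in front of $\lambda^B$. The numbers $3$ and $7$ are not optimized.

(ii) The value of $K(\beta)$ does not change if all $\alpha_j$ are required to equal a prescribed $\alpha\in(0,1)$. Our examples then use $m=n(\lfloor1/\alpha\rfloor+1)$ negative factors. We do not determine the best constant for smaller $m$.
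\end{rem}

The next theorem gives the order of $\log K(\beta)$ for each individual $\beta$.

\begin{thm}\label{th-2}
There are absolute constants $c,C>0$ such that, for any $n\ge1$ and $\beta_1\ge\dots\ge\beta_n>0$,
\begin{equation}\label{order}
c\,\min\{1,B\}^2\sum_{i=2}^n\min\{1,\beta_i\}\le\log K(\beta)\le C\,\min\{1,B\}^2\sum_{i=2}^n\min\{1,\beta_i\}.
\end{equation}
\end{thm}

\begin{rem}
(i) For $n=1$ the sums are empty, and \eqref{order} is \eqref{opp}. For $n\ge2$, there is no choice of positive exponents for which $K(\beta)=1$.

(ii) If $n\ge2$ and all $\beta_i\ge1$, then $\log K(\beta)$ is of order $n$, however large the exponents are.
\end{rem}

We have more precise results in two cases. The first concerns small $B$, where \eqref{los} does not apply.

\begin{pro}\label{pr-1}
As $B\to0$,
\[
K_B=1+\frac{\pi^2}{16}B^3+O(B^{7/2}).
\]
\end{pro}

\begin{pro}\label{pr-2}
For any $a\ge b>0$,
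\begin{equation}\label{two}
K(a,b)=\max_{0\le t\le\sqrt{ab}}\frac{\E[|Z_1|^{a+b}]}{\E[|Z_1+tZ_2/a|^a\,|Z_1-tZ_2/b|^b]}
\end{equation}
and
\begin{equation}\label{two-b}
\frac{1}{512}\min\{1,a\}^2\min\{1,b\}\le\log K(a,b)<\log\sqrt2 .
\end{equation}
Moreover, $K(a,a)\to\sqrt2$ as $a\to\infty$.
\end{pro}

For example, \eqref{two} gives $K(2,2)=9/8$.

By a theorem of Harg\'e \cite{H04}, conditioning a centered Gaussian vector on a symmetric convex set cannot increase the mean of a convex function. For products of powers of linear forms we obtain the following counterpart.

\begin{pro}\label{pr-3}
Let $G$ be a standard Gaussian vector in $\R^d$ and let $\Omega=-\Omega\subset\R^d$ be a closed convex set with ${\bf P}(G\in\Omega)>0$. Then for any $u_1,\dots,u_n\in\R^d$ and $\beta\in(0,\infty)^n$,
\[
\E\left[\prod_{i=1}^n|\langle u_i,G\rangle|^{\beta_i}\,\Big|\,G\in\Omega\right]\le\prod_{i=1}^n\min\{\lambda^{\beta_i},7\}\;\E\left[\prod_{i=1}^n|\langle u_i,G\rangle|^{\beta_i}\right].
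\]
Any constant depending only on $B$ for which this inequality always holds is at least $\lambda^B/3$.
\end{pro}

As in \cite{ZZHS,LOS25}, we write the negative powers as mixtures of Gaussian tilts. This leads to the question of how far product moments are from being monotone in the covariance matrix. For complex Gaussian vectors they are monotone, because $\log|z|$ is subharmonic. Barthe and Cordero-Erausquin \cite{BC} and Wang \cite{W26} used such subharmonicity to prove product inequalities. On the real line it fails, and $\log\lambda$ is the largest amount by which a Gaussian average can lower $\log|x|$. The minimization of $\E[\log|1+\sigma\xi|]$ over $\sigma$, for a random variable $\xi$, also defines the control capacity of Ranade and Sahai \cite{RS19}. Proposition \ref{pr-3} uses a coupling of Maurey and of Eldan and Lehec \cite{EL}.

\section{Proofs}

Subsection 2.1 contains four lemmas, and the remaining subsections prove the results in the order stated. We write
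\[
W(x)=\prod_{j=1}^m|x_j|^{-\alpha_j},\qquad P(y)=\prod_{i=1}^n|y_i|^{\beta_i},\qquad\Phi(\Sigma)=\E[P(\Sigma^{1/2}G)],
\]
where $G$ is a standard Gaussian vector and $\Sigma$ is positive semidefinite. The function $\Phi$ is continuous, and $\Phi(\Sigma)>0$ exactly when all $\Sigma_{ii}>0$. The notation $\Gamma\preceq\Sigma$ means that $\Sigma-\Gamma$ is positive semidefinite. We put ${\bf1}=(1,\dots,1)^{\top}$. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Preliminaries}

\begin{lem}\label{lem-1}
We have
\begin{equation}\label{loewner}
K(\beta)=\sup\left\{\frac{\Phi(\Gamma)}{\Phi(\Sigma)}:\ 0\preceq\Gamma\preceq\Sigma,\ \Sigma_{ii}>0\text{ for all }i\right\}.
\end{equation}
The same holds if, in the definition of $K(\beta)$, all $\alpha_j$ equal a fixed $\alpha\in(0,1)$ and $m=n(\lfloor1/\alpha\rfloor+1)$.
\end{lem}
{\bf Proof.}
Let $\Theta$ and $\Sigma$ be the covariance matrices of $(X,Y)$ and $Y$. For $s\in(0,\infty)^m$, reweighting the law of $(X,Y)$ by $\exp(-\sum_js_jX_j^2)$ gives the centered Gaussian law with covariance $(\Theta^{-1}+2\,{\rm diag}(s,0))^{-1}\preceq\Theta$. Therefore
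\[
\E\big[e^{-\sum_js_jX_j^2}P(Y)\big]=\E\big[e^{-\sum_js_jX_j^2}\big]\,\Phi(\Gamma_s)\quad\text{for some }\Gamma_s\preceq\Sigma .
\]
Since $|x|^{-\alpha}$ is a constant multiple of $\int_0^\infty e^{-sx^2}s^{\alpha/2-1}ds$, integration in $s$ shows that $K(\beta)$ is at most the supremum.

Conversely, fix $\Gamma\preceq\Sigma$. By continuity, we may add a small multiple of $I_n$ to both matrices and assume that $\Gamma$ is invertible. Put $\Delta=\Sigma-\Gamma$ and $k=\lfloor1/\alpha\rfloor+1$. Take independent $U\sim N(0,\Gamma)$, $G\sim N(0,I_n)$ and $\xi_{jl}\sim N(0,1)$, and define
\[
Y=U+\Delta^{1/2}G,\qquad X_{jl}=G_j+\varepsilon\xi_{jl}\quad(1\le j\le n,\ 1\le l\le k).
\]
For $\varepsilon>0$ the vector $(X,Y)$ is nondegenerate, and $Y$ has covariance $\Sigma$. The function $g(x)=\E[|x+Z|^{-\alpha}]$ is bounded and is $O(|x|^{-\alpha})$ at infinity. As $k\alpha>1$, the function $g^k$ is integrable. Conditioning on $G=\varepsilon x$, we get
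\[
\frac{\E[W(X)P(Y)]}{\E[W(X)]}=\frac{\int_{\R^n}\E[P(U+\varepsilon\Delta^{1/2}x)]\,e^{-\varepsilon^2|x|^2/2}\prod_jg(x_j)^k\,dx}{\int_{\R^n}e^{-\varepsilon^2|x|^2/2}\prod_jg(x_j)^k\,dx}.
\]
The function $z\mapsto\E[P(U+\Delta^{1/2}z)]e^{-|z|^2/2}$ is bounded and continuous. By dominated convergence, the quotient tends to $\Phi(\Gamma)$ as $\varepsilon\to0$. \hfill$\Box$

\medskip
In particular $K(\beta)\ge1$. Using independent blocks or repeated coordinates in \eqref{loewner}, we also obtain, for exponent vectors $\beta$ and $\tilde\beta$,
\begin{equation}\label{rules}
K(\beta,\tilde\beta)\ge K(\beta)K(\tilde\beta),\qquad K(\beta_1,\beta_2,\beta_3,\dots)\ge K(\beta_1+\beta_2,\beta_3,\dots).
\end{equation}

Put $h(x)=\E[\log|x+Z|]$ and $\ell(\sigma)=\E[\log|1+\sigma Z|]$. The function $h$ is smooth and even, and $h(0)=-(\gamma+\log2)/2=-0.635\ldots$, where $\gamma$ is Euler's constant. The function $\ell$ is continuous on $[0,\infty)$.

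\begin{lem}\label{lem-2}
(i) We have $h''=1-xh'$, and $h'>0$ on $(0,\infty)$. The function $h''$ has a unique positive zero $x_*$. It decreases on $[0,x_*]$ and is negative on $(x_*,\infty)$. Moreover,
\[
h(x_*)-h(0)>\tfrac58,\qquad\log\lambda=-\ell(1/x_*)=\log x_*-h(x_*).
\]
(ii) For all $\sigma>0$,
\[
\ell(\sigma)\ge\max\{-\log\lambda,\ -2\sigma^2,\ \log\sigma+h(0)\}.
\]
\end{lem}
{\bf Proof.}
(i) The function $u=\E[\log|x+\sigma Z|]=\log\sigma+h(x/\sigma)$ satisfies the heat equation $\partial_\sigma u=\sigma\partial_x^2u$. At $\sigma=1$ this reads $h''=1-xh'$. Since $h'(0)=0$,
\[
h'(x)=e^{-x^2/2}\int_0^xe^{t^2/2}dt,\qquad h''(x)=\sum_{k\ge0}\frac{(-1)^kx^{2k}}{(2k-1)!!}.
\]
The identity $h'''=-h'-xh''$ shows that $h'''(x)<0$ whenever $x>0$ and $h''(x)\ge0$. Hence $h''$ has at most one positive zero, decreases before it, and is negative after it. The first six terms of the alternating series give $h''(\sqrt{1.7})>0$, and the first five give $h''(\sqrt2)<0$. So $x_*$ exists and, with $v=1.7$,
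\[
h(x_*)-h(0)\ge h(\sqrt v)-h(0)\ge\frac v2-\frac{v^2}{12}+\frac{v^3}{90}-\frac{v^4}{840}>0.65 .
\]
Finally, $\ell(\sigma)=\log\sigma+h(1/\sigma)$ and $\ell'(\sigma)=h''(1/\sigma)/\sigma$, so $\ell$ is minimal at $1/x_*$. Numerically, $x_*=1.3069\ldots$ and $\log\lambda=0.2453\ldots$.

(ii) The first bound is the definition of $\lambda$, and the third follows from $h\ge h(0)$. For the second, put $\mu=x^2/2$. Since $\frac1{2k+1}\le\frac1{2(k+1)}+\frac1{(k+1)(k+2)}$,
\[
xh'(x)=2\mu e^{-\mu}\sum_{k\ge0}\frac{\mu^k}{k!\,(2k+1)}\le1+\frac2\mu=1+\frac4{x^2}.
\]
Thus $h''(x)\ge-4/x^2$ and $\ell'(\sigma)\ge-4\sigma$. Now integrate from $\ell(0)=0$. \hfill$\Box$

\medskip
We also record a standard estimate. The digamma function $\psi$ is concave, so $\psi(x+\frac12)\ge\int_x^{x+1}\psi=\log x$. Hence, for $p>0$,
\begin{equation}\label{digamma}
\frac{d}{dp}\log\E[|Z|^p]=\frac12\Big(\log2+\psi\Big(\frac{p+1}2\Big)\Big)\ge\frac12\log p,\qquad\E[|Z|^p]\ge(p/e)^{p/2}.
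\end{equation}

\begin{lem}\label{lem-3}
For any centered Gaussian vector $V$ in $\R^n$ and any $x\in\R^n$,
\[
P(x)\le\prod_{i=1}^n\min\{\lambda^{\beta_i},7\}\;\E[P(x+V)].
\]
\end{lem}
{\bf Proof.}
We may assume that $P(x)>0$ and, after rescaling the coordinates, that $x={\bf1}$. By continuity we may assume that the covariance matrix $\Delta$ of $V$ is invertible. Let $Q$ be positive definite. Changing the measure from $N(0,\Delta)$ to $N(0,Q)$ and applying Jensen's inequality, we get
\begin{equation}\label{gibbs}
\log\E[P({\bf1}+V)]\ge\sum_{i=1}^n\beta_i\,\ell(\sqrt{Q_{ii}})-\frac12\Big(\tr(\Delta^{-1}Q)-n+\log\frac{\det\Delta}{\det Q}\Big).
\end{equation}
The choice $Q=\Delta$ already gives the constant $\lambda^B$. For large exponents we need a different choice.

Let $L=\{i:\lambda^{\beta_i}>7\}$. For $J\subset L$, put
\[
Q^J=\Big(\Delta^{-1}+4\sum_{i\in J}\beta_ie_ie_i^{\top}\Big)^{-1}.
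\]
Start with $J=\emptyset$. As long as some $i\in L\setminus J$ satisfies $\beta_iQ^J_{ii}\le12$, add one such $i$ to $J$. Each step divides $\det Q^J$ by $1+4\beta_iQ^J_{ii}\le49$. When the procedure stops,
\[
\det Q^J\ge49^{-|J|}\det\Delta,\qquad\beta_iQ^J_{ii}>12\quad(i\in L\setminus J).
\]
Take
\[
Q=Q^J+9\sum_{i\in L\setminus J}\frac{Q^Je_ie_i^{\top}Q^J}{(Q^J_{ii})^2}.
\]
Then $\det Q\ge\det Q^J$ and $Q_{ii}\ge9$ for $i\in L\setminus J$. Also,
\[
\tr(\Delta^{-1}Q)+4\sum_{i\in J}\beta_iQ_{ii}=\tr\big((Q^J)^{-1}Q\big)=n+\sum_{i\in L\setminus J}\frac9{Q^J_{ii}}\le n+\frac34\sum_{i\in L\setminus J}\beta_i .
\]
In \eqref{gibbs}, use the three bounds of Lemma \ref{lem-2}(ii) for $i\notin L$, $i\in J$ and $i\in L\setminus J$, respectively. This gives
\[
\log\E[P({\bf1}+V)]\ge-\sum_{i\notin L}\beta_i\log\lambda-|J|\log7+\Big(\log3+h(0)-\frac38\Big)\sum_{i\in L\setminus J}\beta_i .
\]
Since $\log3+h(0)>0.46$ and $|J|\le|L|$, the lemma follows. \hfill$\Box$

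\medskip
The last lemma is an expansion for small exponents. Put $A(z)=\frac12\arcsin^2\sqrt z$ for $z\in[0,1]$. If $(\xi_1,\xi_2)$ is a centered Gaussian pair with correlation $\rho$, then
\begin{equation}\label{logcov}
{\rm Cov}(\log|\xi_1|,\log|\xi_2|)=A(\rho^2);
\end{equation}
see \cite[Remark 4.5]{OG26}. For $0\le\theta\le\pi/2$,
\begin{equation}\label{cusp}
A(1)-A(1-\sin^2\theta)=\frac\pi2\Big(\theta-\frac{\theta^2}\pi\Big)\le\frac\pi2\Big(\theta-\frac{\theta^3}6\Big)\le\frac\pi2\sin\theta .
\end{equation}
The Taylor coefficients of $A$ are nonnegative, so $A$ is increasing and convex. Therefore
\begin{equation}\label{holder}
A(z)-A(w)\le A(1)-A(1-(z-w))\le\frac\pi2\sqrt{z-w},\qquad0\le w\le z\le1 .
\end{equation}

\begin{lem}\label{lem-4}
Let $B\le2$ and $0\preceq\Gamma\preceq\Sigma$, with $\Sigma_{ii}=1$ and $\Gamma_{ii}=1-s_i^2$, where $0\le s_i<1$. Put $\rho_{ij}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$ and
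\[
D=\frac12\sum_{i\ne j}\beta_i\beta_j\big(A(\rho_{ij}^2)-A(\Sigma_{ij}^2)\big).
\]
Then
\begin{equation}\label{expand}
\frac{\Phi(\Gamma)}{\Phi(\Sigma)}=\Big(1+\frac{D+\mathcal R}{N}\Big)\prod_{i=1}^n(1-s_i^2)^{\beta_i/2},
\end{equation}
where $1\le N\le1+CB^2$ and $|\mathcal R|\le CB^2\min\{B-\beta_1,\ \sum_i\beta_i\sqrt{s_i}\}$. Moreover,
\begin{equation}\label{Dbounds}
D\le\frac\pi2\sum_i\beta_i(B-\beta_i)s_i,\qquad D\le\frac{\pi}{\sqrt8}\,B^{3/2}\Big(\sum_i\beta_is_i^2\Big)^{1/2}.
\end{equation}
\end{lem}
{\bf Proof.}
Let $\Delta=\Sigma-\Gamma$ and $Y=U+V$, where $U\sim N(0,\Gamma)$ and $V\sim N(0,\Delta)$ are independent. Define the centered variables
\[
\zeta_i=\log\frac{|U_i|}{\sqrt{\Gamma_{ii}}}-h(0),\quad\eta_i=\log|Y_i|-h(0),\quad S_U=\sum_i\beta_i\zeta_i,\quad S_Y=\sum_i\beta_i\eta_i .
\]
Let $r(x)=e^x-1-x-x^2/2$. By \eqref{logcov}, $D=\frac12\E[S_U^2-S_Y^2]$. Thus \eqref{expand} holds with
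\[
N=\E[e^{S_Y}]\ge1,\qquad\mathcal R=\E[r(S_U)-r(S_Y)].
\]

Suppose that $S$ and $\tilde S$ are combinations of the $\zeta_i$ and $\eta_i$, each with nonnegative coefficients of sum at most $B$. Then $\|S\|_8\le CB$ by the triangle inequality and $\|e^S\|_4\le C$ by convexity, and likewise for $\tilde S$. The mean value theorem gives
\[
|r(S)-r(\tilde S)|\le|S-\tilde S|\,(S^2+\tilde S^2)\,(1+e^S+e^{\tilde S}).
\]
By H\"older's inequality,
\begin{equation}\label{rem}
|\E[r(S)-r(\tilde S)]|\le CB^2\|S-\tilde S\|_2 .
\end{equation}
The pair $(S_Y,0)$ gives $N\le1+CB^2$. The pairs $(S_U,\beta_1\zeta_1)$ and $(S_Y,\beta_1\eta_1)$ give $|\mathcal R|\le CB^2(B-\beta_1)$, because $\zeta_1$ and $\eta_1$ have the same law. The squared correlation of $U_i$ and $Y_i$ is $1-s_i^2$, so $\|\zeta_i-\eta_i\|_2^2=2(A(1)-A(1-s_i^2))\le\pi s_i$. The pair $(S_U,S_Y)$ now gives the other bound on $\mathcal R$.

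To prove \eqref{Dbounds}, note that
\[
\rho_{ij}^2-\Sigma_{ij}^2\le\rho_{ij}^2(1-\Gamma_{ii}\Gamma_{jj})-2\Gamma_{ij}\Delta_{ij}\le s_i^2+s_j^2-2\Gamma_{ij}\Delta_{ij}=:H_{ij}.
\]
Since $|\Gamma_{ij}\Delta_{ij}|\le s_is_j$, we have $0\le H_{ij}\le(s_i+s_j)^2$. By \eqref{holder}, $D\le\frac\pi4\sum_{i\ne j}\beta_i\beta_j\sqrt{H_{ij}}$, which gives the first bound. By the Schur product theorem, $(\Gamma_{ij}\Delta_{ij})$ is positive semidefinite. Hence $\sum_{i,j}\beta_i\beta_jH_{ij}\le2B\sum_i\beta_is_i^2$, and the Cauchy--Schwarz inequality gives the second bound. \hfill$\Box$

\medskip
The ratio $\Phi(\Gamma)/\Phi(\Sigma)$ is unchanged when the coordinates are rescaled, and it vanishes if some $\Gamma_{ii}=0$. So the normalization in Lemma \ref{lem-4} is no restriction in \eqref{loewner}.

\subsection{Proof of Theorem \ref{th-1}}

(i) Let $\Gamma\preceq\Sigma$, and take independent $U\sim N(0,\Gamma)$ and $V\sim N(0,\Sigma-\Gamma)$. Apply Lemma \ref{lem-3} with $x=U$ and take expectations. This gives $\Phi(\Gamma)\le\prod_i\min\{\lambda^{\beta_i},7\}\,\Phi(\Sigma)$, and Lemma \ref{lem-1} yields \eqref{upper}.

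(ii) Take
\begin{equation}\label{example}
\beta_i=\frac Bn,\qquad U_i=Z_0,\qquad Y_i=Z_0+sZ_i,\qquad s=\frac{\sqrt B}{x_*},
\end{equation}
and let $\Gamma\preceq\Sigma$ be the covariance matrices of $U$ and $Y$. By \eqref{digamma},
\begin{equation}\label{num}
\Phi(\Gamma)=\E[|Z|^B]\ge(B/e)^{B/2}.
\end{equation}
Given $Z_0=z$, the conditional mean of $P(Y)$ is $(\E[|z+sZ|^{B/n}])^n$. As $n\to\infty$, it decreases to $\exp(B\,\E[\log|z+sZ|])=s^Be^{Bh(z/s)}$. Put $\phi(t)=h(x_*t)-t^2/2$ and substitute $z=\sqrt B\,t$. By Lemma \ref{lem-2}(i), $s^Be^{B\phi(1)}=(B/e)^{B/2}\lambda^{-B}$. Dominated convergence therefore gives
\begin{equation}\label{den}
\lim_{n\to\infty}\Phi(\Sigma)=(B/e)^{B/2}\lambda^{-B}\cdot2\sqrt{\frac B{2\pi}}\int_0^\infty e^{B(\phi(t)-\phi(1))}dt .
\end{equation}

We have $\phi'(1)=x_*h'(x_*)-1=-h''(x_*)=0$ and $\phi''(t)=x_*^2h''(x_*t)-1$. For $t\ge1$, $\phi''(t)\le-1$, so
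\[
\phi(t)-\phi(1)\le-\tfrac12(t-1)^2.
\]
On $[0,1]$ the function $\phi''$ is decreasing. By Taylor's formula, for $0\le t<1$,
\begin{align*}
\frac{\phi(t)-\phi(1)}{(1-t)^2}&=\int_0^1(1-u)\,\phi''(1-u(1-t))\,du\le\int_0^1(1-u)\,\phi''(1-u)\,du\\
&=\phi(0)-\phi(1)=\frac12-(h(x_*)-h(0))<-\frac18 .
\end{align*}
Consequently,
\[
2\sqrt{\frac B{2\pi}}\int_0^\infty e^{B(\phi(t)-\phi(1))}dt\le2\sqrt{\frac B{2\pi}}\int_0^\infty\big(e^{-Bu^2/2}+e^{-Bu^2/8}\big)du=3 .
\]
Together with \eqref{num} and \eqref{den}, this shows that $\lim_n\Phi(\Gamma)/\Phi(\Sigma)\ge\lambda^B/3$. Now apply Lemma \ref{lem-1}.

(iii) If $Y$ has mean $\mu$, the proof of Lemma \ref{lem-1} applies without change to the function $P(\mu+\cdot)$. The upper bound follows as in (i), with $x=\mu+U$. For the lower bound, take $\mu={\bf1}$, $\Gamma=0$, $\Sigma=x_*^{-2}I_n$ and $\beta_i=B/n$. The resulting ratio is $(\E[|1+Z/x_*|^{B/n}])^{-n}$, which tends to $e^{-B\ell(1/x_*)}=\lambda^B$. \hfill$\Box$

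\subsection{Proof of Theorem \ref{th-2}}

For $n=1$, $\Phi$ is increasing, so $K(\beta)=1$. Let $n\ge2$ and put $T=\sum_{i\ge2}\min\{1,\beta_i\}$.

\medskip\noindent
{\it The lower bound.} We use \eqref{two-b}, whose proof in Subsection 2.5 does not depend on this theorem.

If $T\le8$, put $a=\beta_1+\beta_3+\cdots$ and $b=\beta_2+\beta_4+\cdots$. Then $a\ge b$, $a\ge B/2$ and $b\ge T/2$. By \eqref{rules} and \eqref{two-b},
\[
\log K(\beta)\ge\log K(a,b)\ge\frac1{512}\cdot\frac{\min\{1,B\}^2}{4}\cdot\frac T8 .
\]
If $T>8$, go through the indices $2,\dots,n$ in order, and close a group as soon as the sum of $\min\{1,\beta_i\}$ over it reaches $1$. Each closed group has sum less than $2$, and the leftover indices have sum less than $1$. So there are more than $(T-1)/2$ groups, and they form at least $(T-3)/4\ge T/8$ disjoint pairs. Each group has total exponent at least $1$. By \eqref{rules} and \eqref{two-b}, $\log K(\beta)\ge T/(8\cdot512)$. In both cases $c=2^{-14}$ works.

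\medskip\noindent
{\it The upper bound.} We distinguish three cases. Note that $T=B-\beta_1$ when $T<1$.

\medskip\noindent
{\it Case 1: $T\ge1$.} Here $B\ge1$, and \eqref{upper} gives $\log K(\beta)\le2(T+1)\le4T$.

\medskip\noindent
{\it Case 2: $T<1$ and $\beta_1<1$.} Here $B<2$. By Lemma \ref{lem-4},
\begin{align*}
\log\frac{\Phi(\Gamma)}{\Phi(\Sigma)}&\le\sum_i\beta_i\Big(-\frac{s_i^2}2+\frac\pi2(B-\beta_i)s_i\Big)+CB^2T\\
&\le\frac{\pi^2}8\sum_i\beta_i(B-\beta_i)^2+CB^2T .
\end{align*}
The last sum is at most $\beta_1T^2+TB^2\le2B^2T$, and $B^2\le4\min\{1,B\}^2$.

\medskip\noindent
{\it Case 3: $T<1$ and $\beta_1\ge1$.} Let $Y\sim N(0,\Sigma)$ have positive variances. Let $\E_1$ denote expectation after reweighting by $|Y_1|^{\beta_1}/\E[|Y_1|^{\beta_1}]$. For $i\ge2$, write $Y_i=g\xi+\tau Z$, where $\xi=Y_1/\sqrt{\Sigma_{11}}$, $g=\Sigma_{1i}/\sqrt{\Sigma_{11}}$, $\tau\ge0$, and $Z$ is independent of $\xi$. Then
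\[
v_i(\Sigma):=\E_1[Y_i^2]=(\beta_1+1)g^2+\tau^2=\Sigma_{ii}+\beta_1\Sigma_{1i}^2/\Sigma_{11}.
\]
By \eqref{digamma}, $\E_1[\log|\xi|]\ge\frac12\log\beta_1\ge\frac12\log\frac{\beta_1+1}2$. Condition on $\xi$, and use $h\ge h(0)$ and $\ell\ge-\log\lambda$. We obtain
\[
\E_1[\log|Y_i|]\ge\max\Big\{\log\tau+h(0),\ \frac12\log\frac{(\beta_1+1)g^2}{2}-\log\lambda\Big\}\ge\frac12\log v_i(\Sigma)-1,
\]
where the last step uses $\max\{\tau^2,(\beta_1+1)g^2\}\ge v_i(\Sigma)/2$. Jensen's inequality and H\"older's inequality (recall that $T<1$) now give
\begin{equation}\label{Psi}
e^{-T}\Psi(\Sigma)\le\Phi(\Sigma)\le\Psi(\Sigma),\qquad\Psi(\Sigma):=\Sigma_{11}^{\beta_1/2}\,\E[|Z|^{\beta_1}]\prod_{i=2}^nv_i(\Sigma)^{\beta_i/2}.
\end{equation}

Let $\Gamma\preceq\Sigma$ have positive diagonal, and put $\kappa=\Sigma_{11}/\Gamma_{11}\ge1$. Since $\Sigma-\Gamma$ is positive semidefinite, $\Gamma_{1i}^2\le2\Sigma_{1i}^2+2(\Sigma_{11}-\Gamma_{11})\Sigma_{ii}$. By Bernoulli's inequality,
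\[
v_i(\Gamma)\le\big(1+2\beta_1(\kappa-1)\big)\Sigma_{ii}+2\kappa\beta_1\Sigma_{1i}^2/\Sigma_{11}\le2\kappa^{\beta_1}v_i(\Sigma).
\]
Hence $\Psi(\Gamma)/\Psi(\Sigma)\le2^{T/2}\kappa^{\beta_1(T-1)/2}\le2^{T/2}$. By \eqref{Psi} and Lemma \ref{lem-1}, $\log K(\beta)\le2T$. \hfill$\Box$

\subsection{Proof of Proposition \ref{pr-1}}

Let $B\le1$. In the setting of Lemma \ref{lem-4}, put $\delta=(B^{-1}\sum_i\beta_is_i^2)^{1/2}$. By Jensen's inequality,
\[
\sum_i\beta_i\sqrt{s_i}\le B\sqrt\delta\le B^{3/2}+B^{1/2}\delta .
\]
Using the second bound in \eqref{Dbounds} and then maximizing over $\delta$, we get
\[
\log\frac{\Phi(\Gamma)}{\Phi(\Sigma)}\le-\frac B2\delta^2+\Big(\frac\pi{\sqrt8}+C\sqrt B\Big)B^2\delta+CB^{7/2}\le\frac{\pi^2}{16}B^3+CB^{7/2}.
\]

For the reverse inequality, take $n\ge1/B$ and
\[
\beta_i=\frac Bn,\qquad s=\frac{\pi B}{\sqrt8},\qquad\Gamma=(1-s^2){\bf1}{\bf1}^{\top},\qquad\Sigma=\Gamma+s^2I_n,
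\]
with $B$ small. For $i\ne j$ we have $\rho_{ij}=1$ and $\Sigma_{ij}^2=1-2s^2+s^4$. The identity in \eqref{cusp} gives
\[
D=\frac{B^2}2\Big(1-\frac1n\Big)\Big(\frac{\pi s}{\sqrt2}+O(s^2)\Big)=\frac{\pi^2}8B^3+O(B^4).
\]
Also $\mathcal R=O(B^{7/2})$, $N=1+O(B^2)$ and $(1-s^2)^{B/2}=1-\frac{\pi^2}{16}B^3+O(B^5)$. By \eqref{expand}, $\Phi(\Gamma)/\Phi(\Sigma)=1+\frac{\pi^2}{16}B^3+O(B^{7/2})$. Lemma \ref{lem-1} finishes the proof. \hfill$\Box$

\subsection{Proof of Proposition \ref{pr-2}}

For $0\le\theta\le\pi/2$, let $f(\theta)=\E[|Z_1|^a|Z_1\cos\theta+Z_2\sin\theta|^b]$. By Nabeya's formula \cite{N51},
\[
f(\theta)=\E[|Z|^a]\,\E[|Z|^b]\,F(\cos^2\theta),\qquad F(z)={}_2F_1\Big(-\frac a2,-\frac b2;\frac12;z\Big).
\]
As observed in \cite{ZZHS}, Euler's transformation shows that $F'>0$ on $[0,1)$, so $f$ is decreasing. The hypergeometric equation
\[
z(1-z)F''+\Big(\frac12-\Big(1-\frac{a+b}2\Big)z\Big)F'-\frac{ab}4F=0
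\]
becomes $f''=(a+b)\cot\theta\,f'+ab\,f$. Hence $y=-f'/f$ is nonnegative on $(0,\pi/2]$, vanishes at $\pi/2$, and satisfies
\[
\frac{dy}{d\theta}=y^2+(a+b)y\cot\theta-ab .
\]
Substitute $\theta=\arctan(t/a)+\arctan(t/b)$, where $0\le t\le\sqrt{ab}$. Then $(a+b)\cot\theta=ab/t-t$. From now on we regard $y$ as a function of $t$, so that
\begin{equation}\label{riccati}
y'=(y-t)\Big(y+\frac{ab}t\Big)q(t),\qquad q(t):=\frac{d\theta}{dt}=\frac a{a^2+t^2}+\frac b{b^2+t^2}.
\end{equation}

At any positive zero of $y-t$, the derivative of $y-t$ is $-1$. So there is at most one such zero. If there were none, we would have $0\le y<t$ and $y'<0$ on $(0,\sqrt{ab}\,]$, which is impossible as $t\to0$. Call the zero $t_*\in(0,\sqrt{ab})$. On $(0,t_*)$ we have $y>t$ and $y'>0$, and after $t_*$ we have $y<t$ and $y'<0$. In particular, $0\le y\le t_*$.

\medskip\noindent
{\it The formula \eqref{two}.} The quotient in \eqref{two} equals
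\[
R(t)=\frac{f(0)}{f(\theta)}\,w(t),\qquad w(t)=\Big(1+\frac{t^2}{a^2}\Big)^{-a/2}\Big(1+\frac{t^2}{b^2}\Big)^{-b/2}.
\]
We have $R(0)=1$ and $(\log R)'=(y-t)q$. Thus the maximum of $R$ is $R(t_*)$, and $K(a,b)\ge R(t_*)$ by Lemma \ref{lem-1}.

For the converse, put $M(\Sigma)=\max_{|x|\le1}P(\Sigma^{1/2}x)$. If $\Gamma\preceq\Sigma$, the corresponding ellipsoids are nested, so $M(\Gamma)\le M(\Sigma)$. Suppose that $\Sigma$ has standard deviations $\sigma_1,\sigma_2>0$ and absolute correlation $\cos\theta$. The rows of $\Sigma^{1/2}$ span two lines at angle $\theta$. A unit vector makes angles $\delta_1,\delta_2\in[0,\pi/2]$ with these lines, where $\delta_1+\delta_2\ge\theta$, and every split of $\theta$ occurs. Since $\log\cos$ is concave, $\cos^a\delta_1\cos^b\delta_2$ is largest when $a\tan\delta_1=b\tan\delta_2=t$. Therefore
\[
M(\Sigma)=\sigma_1^a\sigma_2^b\,w(t),\qquad\Phi(\Sigma)=\sigma_1^a\sigma_2^b\,f(\theta)=\frac{f(0)M(\Sigma)}{R(t)} .
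\]
Let $\Gamma\preceq\Sigma$ have positive diagonals and parameters $t_\Gamma,t_\Sigma$. If $t_\Gamma\ge t_\Sigma$, then $\Phi(\Gamma)\le\Phi(\Sigma)$ because $f$ is decreasing. Otherwise,
\[
\log\frac{\Phi(\Gamma)}{\Phi(\Sigma)}\le\log\frac{R(t_\Sigma)}{R(t_\Gamma)}=\int_{t_\Gamma}^{t_\Sigma}(y-t)q\,dt\le\log R(t_*).
\]
This proves \eqref{two}. By \eqref{riccati}, we also have
\begin{equation}\label{k}
k:=\log K(a,b)=\int_0^{t_*}(y-t)q\,dt=\int_0^{t_*}\frac{t\,y'}{ty+ab}\,dt .
\end{equation}

\medskip\noindent
{\it The constant $\sqrt2$.} Since $t<y$ on $(0,t_*)$,
\[
k\le\int_0^{t_*}\frac{y\,y'}{y^2+ab}\,dt\le\frac12\log\Big(1+\frac{t_*^2}{ab}\Big)<\log\sqrt2 .
\]
If $a=b$ and $\tau\in(0,1)$ is fixed, then polar coordinates and Laplace's method give
\[
R(a\tau)=\frac{\int_0^{\pi/2}(1-\sin^2\varphi)^a\,d\varphi}{\int_0^{\pi/2}|1-(1+\tau^2)\sin^2\varphi|^a\,d\varphi}\longrightarrow\sqrt{1+\tau^2}\qquad(a\to\infty).
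\]
Letting $\tau\to1$, we see that $K(a,a)\to\sqrt2$.

\medskip\noindent
{\it The lower bound in \eqref{two-b}.} We first show that
\begin{equation}\label{t0}
t_*\ge t_0:=\tfrac18\min\{\sqrt{ab},\ b\sqrt a,\ ab\}.
\end{equation}
We may assume that $t_*\le\sqrt{ab}/4$. Put $s=\max\{2t_*,b/2\}$, so that $2s\le\sqrt{ab}$. For $t\in[s,2s]$, we have $y\le t/2$ and $b^2+t^2\le8s^2$. By \eqref{riccati},
\[
-y'\ge\frac t2\cdot\frac{ab}t\cdot\frac b{8s^2}=\frac{ab^2}{16s^2}.
\]
Hence $t_*\ge y(s)-y(2s)\ge ab^2/(16s)$. According to the value of $s$, this gives $t_*^2\ge ab^2/32$ or $t_*\ge ab/8$. So \eqref{t0} holds.

The two integrals in \eqref{k} give
\[
k\ge\frac b{b^2+t_*^2}\int_0^{t_*}(y-t)\,dt,\qquad k\ge\frac1{2ab}\int_0^{t_*}t\,y'\,dt=\frac1{2ab}\int_0^{t_*}(t_*-y)\,dt .
\]
The integrals of $y-t$ and $t_*-y$ add up to $t_*^2/2$. Using \eqref{t0} and $t_0^2\le ab^2$, we obtain
\[
k\ge\frac{t_*^2}{2(2ab+b+t_*^2/b)}\ge\frac{t_0^2}{2(2ab+b+t_0^2/b)}\ge\frac{t_0^2}{2b(3a+1)} .
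\]
Since $a\ge b$, we have $64t_0^2=ab\min\{1,a\}\min\{1,b\}$. Finally $a/(3a+1)\ge\min\{1,a\}/4$, and \eqref{two-b} follows. \hfill$\Box$

\subsection{Proof of Proposition \ref{pr-3}}

We use the following result from \cite[Proposition 4, Lemma 6, and the proofs of Propositions 3 and 9]{EL}. Let $\nu$ be a centered, compactly supported probability measure on $\R^d$ whose density with respect to the standard Gaussian measure is log-concave. Then there are a random vector $\xi$ with law $\nu$ and a random matrix $0\preceq Q\preceq I_d$ such that
\[
\xi+(I_d-Q)^{1/2}\tilde G
\]
is standard Gaussian, where $\tilde G$ is a standard Gaussian vector independent of $(\xi,Q)$. In \cite{EL}, $\xi$ and $Q$ are the terminal value and the quadratic variation of a martingale.

Intersecting $\Omega$ with large centered balls, we may assume that it is compact. Let $\nu$ be the law of $G$ given $G\in\Omega$. Conditionally on $(\xi,Q)$, apply Lemma \ref{lem-3} with
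\[
x_i=\langle u_i,\xi\rangle,\qquad V_i=\langle u_i,(I_d-Q)^{1/2}\tilde G\rangle .
\]
Taking expectations gives the inequality.

For the last assertion, take $G=(Z_0,\dots,Z_n)$, the exponents and the linear forms $Y_i$ in \eqref{example}, and $\Omega=\{z:|z_i|\le\varepsilon\text{ for }1\le i\le n\}$. As $\varepsilon\to0$, the ratio of the conditional moment to the unconditional one tends to $\Phi(\Gamma)/\Phi(\Sigma)$. By Subsection 2.2, the limit of this ratio as $n\to\infty$ is at least $\lambda^B/3$. \hfill$\Box$

\end{document}
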